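# Optimal Network Regret for Distributed Online Learning with Randomly Available Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax network regret of distributed online convex optimization when each of $N$ agents is active with probability $p$ in each round and only active neighbors can communicate. For a graph with Laplacian condition number $\kappa$, the known bound after $T$ rounds is of order $(\kappa/p^2)\min\{\sqrt N,N^{1/4}/\sqrt p\}\sqrt T$. We improve it to $O(\kappa^{1/4}\sqrt T/p)$, with no dependence on $N$ and no logarithmic factor, using one vector per message. For $\beta$-smooth losses on a Euclidean ball we obtain $O(\sqrt T+(\beta\kappa T/p^4)^{1/3})$, so the leading term depends on neither the graph nor the availability. We prove matching lower bounds for all randomized algorithms, even those with messages of unlimited size. We also find the optimal rates for Lipschitz losses on complete graphs, expanders and grids.

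## I. Introduction

Networks of sensors and mobile devices often have to make predictions from streaming data without a central server. Each device sees only its own data, but its predictions should be good for the whole network. Distributed online convex optimization models this task [1], [2]. Its standard algorithms alternate local gradient steps with averaging between neighbors, known as gossip, as in distributed dual averaging [3]. When all agents are always available, Wan et al. [4] showed that accelerated gossip gives nearly optimal regret for each individual agent. This regret scales as $\sqrt T$ times the inverse fourth root of the spectral gap. Related guarantees are known under delayed feedback [5].

In practice, devices sleep and lose their connections. Random activation was studied for cooperative learning with a common loss in [6]. Achddou, Cesa-Bianchi and Qiu [7] studied it for agents with different losses. In their model each agent is active with probability $p$, and performance is measured by the *network regret*, which averages over the active agents. They obtained the bound

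$$O\Big(\frac{\kappa}{p^2}\min\Big\{\sqrt N,\frac{N^{1/4}}{\sqrt p}\Big\}\sqrt T\Big).\tag{1}$$

To our knowledge, the optimal dependence on $p$, $\kappa$ and $N$ has remained open. The results of [4] do not decide it. Their acceleration uses a fixed gossip matrix. Their lower bound concerns a single agent, whereas in the network regret the gains of well-informed agents can offset the losses of the others.

In this paper, we show that the minimax network regret on the unit ball is, up to absolute constants,

$$\min\Big\{T,\ \ \frac{\kappa^{1/4}\sqrt T}{p},\ \ \sqrt T+\Big(\frac{\beta\kappa T}{p^4}\Big)^{1/3}\Big\}.\tag{2}$$

Here $\beta\in[1,\infty]$ is the smoothness of the losses, and $\beta=\infty$ means that they are only Lipschitz. As far as we know, the smooth rate is new even for $p=1$. In decentralized stochastic optimization of a fixed objective, smoothness is known to confine the network to lower-order terms [8]. We prove such a bound for adversarial losses and random availability, and we show that no algorithm can improve the lower-order term.

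Our algorithm combines accelerated randomized gossip, in the spirit of [9], [10], with inverse-probability weights [11], which are used for randomly active agents in [12], [13]. The smooth case needs two further arguments. For the upper bound, random availability leaves a first-order error that does not cancel across agents. We control it by proving that the mean gossip dynamics are dissipative in the sense of [14]. For the lower bound, we use the familiar devices of repeated losses [15] and distant groups of agents [16]. We add opposite random masks to the two groups, so that even the agents holding a signal can barely detect it.

*Organization:* Section II fixes notation and Section III states the problem. Section IV gives the algorithm. Section V contains the upper and lower bounds, and Section VI evaluates them on standard networks. Section VII concludes. The longer proofs are in the Appendix.

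## II. Preliminaries

We write $|x|$ for the Euclidean norm on $\mathbb R^d$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

An *array* $y=(y(v))_{v=1}^N$ assigns a vector in $\mathbb R^d$ to each agent. We set

$$\langle y,y'\rangle=\frac1N\sum_v y(v)^\top y'(v),\quad \|y\|^2=\langle y,y\rangle,\quad \bar y=\frac1N\sum_v y(v),\quad y^\circ(v)=y(v)-\bar y.$$

An array is *centered* if $\bar y=0$. An $N\times N$ matrix acts on the agent index, and a $d\times d$ matrix acts on each entry. These two actions commute. The pseudoinverse of a matrix $M$ is $M^+$.

Let $G$ be a connected graph on $N\ge2$ agents. Its Laplacian $\mathcal L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$, and $\kappa=\lambda_N/\lambda_2$. For a set $S$ of agents, $\mathcal L(S)$ is the $N\times N$ Laplacian of the edges with both ends in $S$.

The decision set $\mathcal X$ is a closed convex subset of the unit ball and contains $0$. We use two potentials, the second only when $\mathcal X$ is the whole ball:

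$$\Psi_1(\theta)=\max_{x\in\mathcal X}\big(\theta^\top x-\tfrac12|x|^2\big),\qquad \Psi_2(\theta)=\sqrt{1+|\theta|^2}-1.$$

For both, $\Phi=\nabla\Psi$ is a 1-Lipschitz map into $\mathcal X$, and

$$\Psi(0)=0,\qquad \Psi(\theta)\ge\theta^\top x-1\quad\text{for all }x\in\mathcal X.\tag{3}$$

The Hessian of $\Psi_2$ is $J(\theta)=(I-\Phi(\theta)\Phi(\theta)^\top)/\sqrt{1+|\theta|^2}$. This formula shows that $0\preceq J\preceq I$ and that $J$ is 3-Lipschitz in operator norm.

## III. Problem statement

We follow the model of [7]. In round $t=1,\dots,T$, a set $S_t$ of agents is active. Each $v\in S_t$ predicts $x_t(v)\in\mathcal X$ and receives a subgradient $g_t(v)$ of its loss $\ell_{t,v}$ at that point. It then exchanges one message with each active neighbor.

**Assumption 1** (Availability). The events $\{v\in S_t\}$ are independent across agents and rounds. Each has a known probability $p$, with $Np\ge1$.

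**Assumption 2** (Losses). The losses are fixed in advance, convex and 1-Lipschitz. Subgradients are chosen by a fixed rule and have norm at most 1.

The losses are *$\beta$-smooth* if their gradients are $\beta$-Lipschitz on $\mathcal X$. Other radii and Lipschitz constants are handled by rescaling.

Let $w_t(v)=1/|S_t|$ for $v\in S_t$, and $w_t(v)=0$ otherwise. For a set $U$, write $w_t(U)=\sum_{u\in U}w_t(u)$. The network loss and the network regret are

$$F_t=\sum_u w_t(u)\,\ell_{t,u},\qquad R_T=\sum_{t=1}^T\sum_v w_t(v)F_t(x_t(v))-\min_{x\in\mathcal X}\sum_{t=1}^TF_t(x).$$

The goal is to minimize $\mathbb E R_T$. The minimum is inside the expectation, so the comparator may depend on the activations.

## IV. Accelerated gossip with inverse-probability weights

Communication is described by matrices $L_t$, given by a fixed function of $S_t$. An active agent must be able to compute its entry of $L_ty$ from its own value and those of its active neighbors.

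**Assumption 3** (Gossip matrices). The matrix $L_t$ is symmetric, vanishes outside $S_t\times S_t$, and satisfies $L_t\mathbf 1=0$ and $0\preceq L_t\preceq I$. With $\bar L=\mathbb EL_t$, there are known numbers $\mu,\chi$ such that $1/p\le\chi\le1/\mu$ and

$$\bar L\succeq\mu I\ \text{ on }\mathbf 1^\perp,\qquad \mathbb E\big[L_t\bar L^+L_t\big]\preceq\chi\bar L.$$

Lemma V.1 provides such matrices on every connected graph. We set

$$\tau=\sqrt{\chi/\mu},\qquad a=\frac1{4\tau},\qquad \rho=(1-a)(1-2a),\qquad\gamma=\frac1{2\chi}-a.$$

**Algorithm 1.** The inputs are a step size $\eta$ and a map $\Phi=\nabla\Psi$. Initialize $z_1=m_1=0$. In round $t$, each agent $v$ does the following.

1. Set $y_t(v)=z_t(v)+m_t(v)$.
2. If active, predict $x_t(v)=\Phi(-\eta y_t(v))$, set $h_t(v)=g_t(v)/p$, and send $y_t(v)$ to the active neighbors. Otherwise set $h_t(v)=0$.
3. Update
$$z_{t+1}(v)=y_t(v)-\tfrac12(L_ty_t)(v)+h_t(v),\qquad m_{t+1}(v)=\rho\,m_t(v)-\gamma\,(L_ty_t)(v).$$

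Each agent stores two vectors and sends one. An inactive agent need not compute anything. On waking after $k$ idle rounds, it replaces $(z,m)$ by $\big(z+\frac{1-\rho^k}{1-\rho}m,\ \rho^km\big)$.

The momentum $m_t$ stays centered, so $\bar y_{t+1}=\bar y_t+\bar h_t$. The network average therefore accumulates unbiased gradient estimates without delay, although no agent knows this average.

## V. Regret analysis

**Theorem V.1** (Upper bounds). *Let Assumptions 1–3 hold.*

*(i) With $\Psi_1$ and $\eta=(\tau T)^{-1/2}$, Algorithm 1 satisfies $\mathbb ER_T\le C\sqrt{\tau T}$.*

*(ii) Suppose that $\mathcal X$ is the unit ball and the losses are $\beta$-smooth, with $1\le\beta<\infty$. With $\Psi_2$ and $\eta=\min\{T^{-1/2},(\beta\tau^2T)^{-1/3}\}$, Algorithm 1 satisfies*

$$\mathbb ER_T\le C\big(\sqrt T+(\beta\tau^2T)^{1/3}\big).$$

The proof is in the Appendix. The next lemma evaluates $\tau$.

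**Lemma V.1.** *On every connected graph, $L_t=\mathcal L(S_t)/\lambda_N$ satisfies Assumption 3 with $\tau=\sqrt\kappa/p^2$. On the complete graph, $L_t=\mathcal L(S_t)/\max\{1,|S_t|\}$ satisfies it with $\tau\le6/p$.*

*Proof.* In the first case $\bar L=p^2\mathcal L/\lambda_N$, so we take $\mu=p^2/\kappa$. With $\chi=p^{-2}$ we have $L_t\preceq\chi\bar L\preceq I$. The matrix $L_t^{1/2}\bar L^+L_t^{1/2}$ has the same nonzero eigenvalues as $(\bar L^+)^{1/2}L_t(\bar L^+)^{1/2}\preceq\chi I$. Hence $L_t\bar L^+L_t\preceq\chi L_t$, and we take expectations.

In the second case $L_t$ is an orthogonal projection of rank $(|S_t|-1)_+$. By symmetry, $\bar L=\mu I$ on $\mathbf 1^\perp$, where

$$p\ge\mu=\frac{\mathbb E(|S_t|-1)_+}{N-1}\ge\frac p2\big(1-(1-p)^{N-1}\big)\ge\frac p6.$$

Since $L_t\bar L^+L_t=L_t/\mu$, we take $\chi=1/\mu$. ∎

The lower bounds hold for a larger class of algorithms. The agents may know the graph and the entire activation sequence, share randomness, and send messages of unlimited size. After predicting, an active agent may observe its whole loss function. Information still travels at most one edge per round.

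For an integer $r\ge1$, call $G$ *$r$-separated* if it has two sets of agents $U_1,U_2$, of equal size at least $N/4$, such that every agent is at distance at least $r$ from one of them. These sets are necessarily disjoint. Every graph with $N\ge2$ is 1-separated.

**Theorem V.2** (Lower bounds). *Let Assumption 1 hold, and let $\mathcal X$ be the unit ball in dimension $d\ge T$. For every algorithm, each bound below is attained by some losses satisfying Assumption 2.*

*(i) On every graph, $\mathbb ER_T\ge c\min\{T,\sqrt{T/p}\}$. With linear losses, $\mathbb ER_T\ge c\sqrt T$.*

*(ii) Suppose that $G$ is $r$-separated with maximum degree at most $\Delta$, and put $b=\min\{T,\lceil r/(9\Delta p^2)\rceil\}$. Then $\mathbb ER_T\ge c\sqrt{bT}$.*

*(iii) If in addition $Np\ge40^4T$, then for every $\beta\ge1$, with $\beta$-smooth losses,*

$$\mathbb ER_T\ge c\min\big\{\sqrt{bT},\ (\beta b^2T)^{1/3}\big\}.$$

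This proof is also in the Appendix. To combine the two theorems, define

$$\mathcal R(\kappa,p,\beta,T)=\sup_{G,\,d}\ \inf_{\text{algorithms}}\ \sup_{\text{losses}}\ \mathbb ER_T.$$

Here $G$ ranges over graphs with condition number at most $\kappa$ and $Np\ge1$. The decision set is the unit ball, and the losses are $\beta$-smooth and satisfy Assumption 2.

**Theorem V.3** (Minimax network regret). *There is an absolute constant $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, $p\in(0,1]$, $\beta\in[1,\infty]$ and $T\ge1$, the value $\mathcal R(\kappa,p,\beta,T)$ is within absolute constant factors of (2).*

*Proof.* Put $\tau=\sqrt\kappa/p^2$. Then (2) equals $\min\{T,\sqrt{\tau T},\sqrt T+(\beta\tau^2T)^{1/3}\}$. The upper bound follows from Theorem V.1, Lemma V.1 and $R_T\le2T$.

For the lower bound, we use the fact that there are arbitrarily large 3-regular graphs with $\lambda_2$ bounded below by a positive absolute constant [17]. Take the Cartesian product of such a graph with a path on $4r$ vertices. Its maximum degree is 5, and its first and last $r$ layers make it $r$-separated.

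The Laplacian eigenvalues of a product are sums of those of its factors, and the path has $\lambda_2\ge1/(4r^2)$. The product therefore has condition number at most $\kappa_0r^2$ for an absolute constant $\kappa_0$. Choose $r=\lfloor\sqrt{\kappa/\kappa_0}\rfloor$ and $N\ge40^4T/p$. Then $b\ge c\min\{T,\tau\}$, and Theorem V.2 gives

$$\mathcal R\ge c\Big(\sqrt T+\min\big\{\sqrt{bT},(\beta b^2T)^{1/3}\big\}\Big).$$

If $T\le\tau$, this is at least $cT$. Otherwise $b\ge c\tau$, and it is again at least a constant times (2). ∎

***Remark:*** For Lipschitz losses, our bound improves (1) by the factor $\kappa^{3/4}p^{-1}\min\{\sqrt N,N^{1/4}/\sqrt p\}$. For smooth losses, the network attains the centralized rate $O(\sqrt T)$ once $T\ge\beta^2\kappa^2/p^8$.

## VI. Examples

For Lipschitz losses on a high-dimensional ball, our bounds also match on specific networks. The table assumes $T\ge\tau$. Its constants may depend on the degree, the expansion and the dimension of the grid.

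| Network | Order of $\tau$ | Minimax network regret | Lower bound |
|---|---|---|---|
| Complete graph | $1/p$ | $\Theta(\sqrt{T/p})$ | Theorem V.2(i) |
| Bounded-degree expander | $1/p^2$ | $\Theta(\sqrt T/p)$ | Theorem V.2(ii), $r=1$ |
| Path or grid of side $n$ | $n/p^2$ | $\Theta(\sqrt{nT}/p)$ | Theorem V.2(ii), $r=\lceil(n-1)/4\rceil$ |

In the last row $\kappa=\Theta(n^2)$, and $U_1,U_2$ are the first and last $\lceil n/4\rceil$ layers. The two exponents of $p$ reflect different waiting times. In a complete graph an agent essentially waits only for its own next activation. In a sparse graph it must wait until one of its few neighbors is active in the same round.

## VII. Conclusions

We determined the minimax network regret under random availability up to absolute constants, jointly in the condition number, the activation probability, the smoothness and the horizon. One vector per message suffices for this rate, and larger messages do not improve it.

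The results assume a common activation probability. The smooth upper bound is proved on a Euclidean ball. The lower bounds use high dimension, and the smooth one also uses a large network. Unequal probabilities and the optimal rates in fixed dimension are left for future work.

## Appendix

We prove Theorem V.1 and then Theorem V.2, each after its auxiliary lemmas.

### A. Upper bounds

Let $\mathcal F_t$ be generated by $S_1,\dots,S_{t-1}$. For the analysis, define $x_t(v)$ and $g_t(v)$ for inactive agents by the same formulas as for active ones. These variables are $\mathcal F_t$-measurable, and

$$\mathbb E[h_t\mid\mathcal F_t]=g_t,\quad\|g_t\|\le1,\quad\mathbb E[\|h_t\|^2\mid\mathcal F_t]\le\frac1p,\quad\mathbb E|\bar h_t|^2\le\frac{\mathbb E|S_t|^2}{(Np)^2}\le2.\tag{A.1}$$

Assumption 3 gives $L_t\preceq\operatorname{diag}(\mathbf 1_{S_t})$, so $\bar L\preceq pI$. For centered $y$, set $\|y\|_+^2=\langle y,\bar L^+y\rangle$. Then $\|y\|^2\le\|y\|_+^2\le\|y\|^2/\mu$. Since $\tau\ge\chi\ge1/p$, the parameters satisfy

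$$a\le\frac p4,\quad\max\Big\{\frac38,1-3a\Big\}\le\rho\le1-a,\quad\frac1{4\chi}\le\gamma\le\frac{2\rho}3,\quad\frac{8a^2\chi}\mu=\frac12.\tag{A.2}$$

The upper bound on $\gamma$ follows from $\gamma\le\frac12-a=\frac{\rho}{2(1-a)}$.

For a pair $X=(z,m)$ of centered arrays, write $y=z+m$ and $\omega=m+2az$. Define

$$\|X\|_*^2=\|z\|^2+2\chi\|\omega\|_+^2,\qquad A_tX=\big(y-\tfrac12L_ty,\ \rho m-\gamma L_ty\big),\qquad\bar A=\mathbb EA_t.$$

The norm $\|\cdot\|_*$ comes from an inner product. Cauchy–Schwarz applied to $y=(1-2a)z+\omega$, and the last identity in (A.2), give

$$\|y\|^2\le\tfrac32\|X\|_*^2,\qquad\|(h,0)\|_*^2\le\tfrac32\|h\|^2\quad\text{for centered }h.\tag{A.3}$$

The centered state $X_t=(z_t^\circ,m_t)$ satisfies the first recursion below. We compare it with the *mean dynamics* $\tilde X_t=(\tilde z_t,\tilde m_t)$, defined by the second:

$$X_{t+1}=A_tX_t+(h_t^\circ,0),\qquad\tilde X_{t+1}=\bar A\tilde X_t+(g_t^\circ,0),\qquad X_1=\tilde X_1=0.$$

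We write $\tilde y_t=\tilde z_t+\tilde m_t$.

**Lemma A.1.** *For every fixed $X$, $\mathbb E\|A_tX\|_*^2\le(1-a)\|X\|_*^2$. Consequently, $\|\bar AX\|_*\le(1-a/2)\|X\|_*$.*

*Proof.* Let $(z',m')=A_tX$, and put

$$\hat\omega=\rho m+2ay=(1-a)\omega+a(2ay).$$

Then $\omega'=m'+2az'=\hat\omega-L_ty/(2\chi)$. By $L_t^2\preceq L_t$ and Assumption 3,

$$\mathbb E\|z'\|^2\le\|y\|^2-\tfrac34\langle y,\bar Ly\rangle,$$

$$2\chi\,\mathbb E\|\omega'\|_+^2\le2\chi\|\hat\omega\|_+^2-2\langle\hat\omega,y\rangle+\tfrac12\langle y,\bar Ly\rangle.$$

Convexity and (A.2) give $2\chi\|\hat\omega\|_+^2\le(1-a)\,2\chi\|\omega\|_+^2+\frac a2\|y\|^2$. Since $z=y-m$,

$$\|y\|^2-2\langle m,y\rangle\le\|z\|^2,\tag{A.4}$$

and so $-2\langle\hat\omega,y\rangle\le\rho\|z\|^2-(\rho+4a)\|y\|^2$.

Add these inequalities. The coefficient of $\langle y,\bar Ly\rangle$ is negative, that of $\|y\|^2$ is $1+a/2-\rho-4a\le0$, and that of $\|z\|^2$ is $\rho\le1-a$. This proves the first claim. The second follows from Jensen's inequality. ∎

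**Lemma A.2.** *For all $t$, we have $\mathbb E\|X_t\|_*^2\le C\tau^2$ and $\mathbb E\|y_t^\circ\|^2\le C\tau^2$. Moreover, $\|\tilde X_t\|_*\le C\tau$ on every sample path.*

*Proof.* The random part of $A_tX$ is $-(\frac12L_ty,\gamma L_ty)$. Bounding its variance by its second moment gives

$$\mathbb E\|(A_t-\bar A)X\|_*^2\le\tfrac14\mathbb E\|L_ty\|^2+\tfrac1{2\chi}\mathbb E\|L_ty\|_+^2\le\tfrac34\langle y,\bar Ly\rangle\le\tfrac98p\|X\|_*^2.$$

Expand $\|X_{t+1}\|_*^2$ and condition on $\mathcal F_t$. Because $A_t$ and $h_t$ are dependent, we split $A_t=\bar A+(A_t-\bar A)$ in the cross term. By (A.1), (A.3), Lemma A.1 and Cauchy–Schwarz,

$$\begin{aligned}\mathbb E[\|X_{t+1}\|_*^2\mid\mathcal F_t]&\le(1-a)\|X_t\|_*^2+2\Big(\sqrt{\tfrac32}+\sqrt{\tfrac{9p}8\cdot\tfrac3{2p}}\Big)\|X_t\|_*+\frac3{2p}\\&\le\Big(1-\frac a2\Big)\|X_t\|_*^2+\frac{18}a+\frac2p.\end{aligned}$$

Since $a\le p/4$, induction gives $\mathbb E\|X_t\|_*^2\le37/a^2$. The bound on $y_t^\circ$ follows from (A.3). The last claim follows from $\|\tilde X_{t+1}\|_*\le(1-a/2)\|\tilde X_t\|_*+\sqrt{3/2}$. ∎

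Define $\theta_t=-\eta\bar y_t$, the virtual prediction $\hat x_t=\Phi(\theta_t)$, and the weighted gradient $f_t=\sum_uw_t(u)g_t(u)$.

**Lemma A.3.** *For either potential,*

$$\mathbb E\max_{x\in\mathcal X}\sum_{t=1}^Tf_t^\top(\hat x_t-x)\le\frac1\eta+\eta T+3\sqrt T.$$

*Proof.* Since $\theta_{t+1}=\theta_t-\eta\bar h_t$ and $\Phi$ is 1-Lipschitz,

$$\Psi(\theta_{t+1})\le\Psi(\theta_t)-\eta\bar h_t^\top\hat x_t+\tfrac12\eta^2|\bar h_t|^2.$$

Summing and using (3), we get on every sample path

$$\max_{x\in\mathcal X}\sum_t\bar h_t^\top(\hat x_t-x)\le\frac1\eta+\frac\eta2\sum_t|\bar h_t|^2.$$

The right side has expectation at most $1/\eta+\eta T$.

Let $\sigma=\mathbb P(S_t\ne\emptyset)\le1$ and $M_t=f_t-\sigma\bar h_t$. By symmetry $\mathbb Ew_t(u)=\sigma/N$, so $\mathbb E[M_t\mid\mathcal F_t]=0$. Also $\mathbb E|M_t|^2\le9$. Therefore $\mathbb E\sum_tM_t^\top\hat x_t=0$ and $\mathbb E|\sum_tM_t|\le3\sqrt T$. Substituting $f_t=\sigma\bar h_t+M_t$ proves the claim. ∎

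The next lemma is the main step of the smooth upper bound. Cauchy–Schwarz alone would give $C\tau T$ on the right side, which is too large.

**Lemma A.4.** *In the setting of Theorem V.1(ii), with $J_t=J(\theta_t)$,*

$$-\sum_{t=1}^T\mathbb E\langle g_t,J_ty_t^\circ\rangle\le2T+C\beta\eta\tau^2T.$$

*Proof.* Write $y_t^\circ=\tilde y_t+n_t$. We treat the two parts separately.

*Step 1: an energy inequality.* Let $\mathcal E(X)=\|z\|^2+\|m\|_+^2/(\rho\gamma)$. By (A.2), we have $\|m\|_+^2\le2\|\omega\|_+^2+\|z\|^2/(2\chi)$ and $1/(\rho\gamma)\le32\chi/3$. Hence $\mathcal E(X)\le11\|X\|_*^2$.

For a centered array $g$, let $X'=(z',m')=\bar AX+(g,0)$. Using $\|g-\frac12\bar Ly\|^2\le4\|g\|^2+\frac13\langle y,\bar Ly\rangle$, we obtain

$$\|z'\|^2\le\|y\|^2+2\langle g,y\rangle+4\|g\|^2-\tfrac23\langle y,\bar Ly\rangle.$$

Expanding $m'=\rho m-\gamma\bar Ly$ gives

$$\frac{\|m'\|_+^2}{\rho\gamma}\le\frac{\|m\|_+^2}{\rho\gamma}-2\langle m,y\rangle+\frac\gamma\rho\langle y,\bar Ly\rangle.$$

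Add these and use (A.4) and $\gamma/\rho\le2/3$:

$$\mathcal E(X')\le\mathcal E(X)+2\langle g,y\rangle+4\|g\|^2.\tag{A.5}$$

*Step 2: the mean part.* Put $\mathcal E_t(X)=\mathcal E(J_t^{1/2}X)$. The matrix $J_t^{1/2}$ commutes with $\bar A$. Applying (A.5) to $J_t^{1/2}\tilde X_t$ and $J_t^{1/2}g_t^\circ$ gives, on every sample path,

$$-2\langle g_t,J_t\tilde y_t\rangle\le4+\mathcal E_t(\tilde X_t)-\mathcal E_t(\tilde X_{t+1}).$$

The quadratic form $\mathcal E_t$ is the tensor product of a fixed positive semidefinite form with $J_t$. Consequently,

$$|\mathcal E_t(\tilde X_t)-\mathcal E_{t-1}(\tilde X_t)|\le\|J_t-J_{t-1}\|_{\rm op}\,\mathcal E(\tilde X_t)\le C\eta|\bar h_{t-1}|\tau^2,$$

where we used the pathwise bound in Lemma A.2. Summing over $t$, with $\tilde X_1=0$ and $\mathcal E_T\ge0$, yields

$$-\sum_t\mathbb E\langle g_t,J_t\tilde y_t\rangle\le2T+C\eta\tau^2T.\tag{A.6}$$

*Step 3: the fluctuation.* The difference $D_t=X_t-\tilde X_t$ satisfies $D_1=0$ and $\mathbb E[D_{t+1}\mid\mathcal F_t]=\bar AD_t$. The array $n_t$ is the sum of the two components of $D_t$. Thus $\mathbb En_t=0$, and Lemmas A.1 and A.2 with (A.3) give, for $s\le t$,

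$$\Big(\mathbb E\big\|\mathbb E[n_t\mid\mathcal F_s]\big\|^2\Big)^{1/2}\le C\tau(1-a/2)^{t-s}.\tag{A.7}$$

Let $q_t(\theta)$ be the array with entries $J(\theta)\nabla\ell_{t,v}(\Phi(\theta))$. This map is deterministic by Assumption 2, and it is $(3+\beta)$-Lipschitz. Smoothness also gives $\|J_tg_t-q_t(\theta_t)\|\le\beta\eta\|y_t^\circ\|$. By Lemma A.2 and (A.7) with $s=t$,

$$\big|\mathbb E\langle J_tg_t-q_t(\theta_t),n_t\rangle\big|\le C\beta\eta\tau^2.$$

Next write

$$q_t(\theta_t)=q_t(0)+\sum_{s=2}^t\big(q_t(\theta_s)-q_t(\theta_{s-1})\big).$$

The first term is deterministic, so its expected inner product with $n_t$ is zero. The summand with index $s$ is $\mathcal F_s$-measurable and has norm at most $4\beta\eta|\bar h_{s-1}|$. Conditioning on $\mathcal F_s$ and using (A.1) and (A.7),

$$\big|\mathbb E\langle q_t(\theta_t),n_t\rangle\big|\le C\beta\eta\tau\sum_{s=2}^t(1-a/2)^{t-s}\le C\beta\eta\tau^2.$$

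Hence $|\mathbb E\langle g_t,J_tn_t\rangle|\le C\beta\eta\tau^2$. Summing over $t$ and adding (A.6) proves the lemma. ∎

**Proof of Theorem V.1.** For both potentials, $|x_t(v)-\hat x_t|\le\eta|y_t^\circ(v)|$.

(i) Convexity at $x_t(u)$ and the Lipschitz property give, for all $x\in\mathcal X$,

$$\ell_{t,u}(x_t(v))-\ell_{t,u}(x)\le g_t(u)^\top(\hat x_t-x)+\eta|y_t^\circ(v)|+2\eta|y_t^\circ(u)|.$$

Multiply by $w_t(u)w_t(v)$ and sum over $u$, $v$ and $t$. The weights are independent of $\mathcal F_t$, and $\mathbb Ew_t(v)\le1/N$. Lemmas A.2 and A.3 therefore give

$$\mathbb ER_T\le\frac1\eta+\eta T+3\sqrt T+C\eta\tau T.$$

The stated step size proves (i).

(ii) Convexity and smoothness give

$$\ell_{t,u}(x_t(v))-\ell_{t,u}(x)\le g_t(u)^\top(x_t(v)-x)+\tfrac\beta2|x_t(v)-x_t(u)|^2.$$

Since $J$ is 3-Lipschitz, $|x_t(v)-\hat x_t+\eta J_ty_t^\circ(v)|\le\frac32\eta^2|y_t^\circ(v)|^2$. The right side above is therefore at most

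$$g_t(u)^\top(\hat x_t-x)-\eta\,g_t(u)^\top J_ty_t^\circ(v)+C\beta\eta^2\big(|y_t^\circ(u)|^2+|y_t^\circ(v)|^2\big).$$

By symmetry, there are numbers $\nu_0\ge0$ and $\nu$, independent of $t$, such that

$$\mathbb E[w_t(u)w_t(v)]=\frac{\nu_0}{N^2}+\frac\nu N\mathbf 1\{u=v\}.$$

Cauchy–Schwarz gives $\nu\ge0$, and $\nu_0+\nu=\sigma\le1$. The array $y_t^\circ$ is centered, so the part with $\nu_0$ cancels in the middle term. That term therefore contributes $-\eta\nu\,\mathbb E\langle g_t,J_ty_t^\circ\rangle$ in round $t$. Lemmas A.2–A.4 now give

$$\mathbb ER_T\le\frac1\eta+3\eta T+3\sqrt T+C\beta\eta^2\tau^2T.$$

The stated step size proves (ii). ∎

### B. Lower bounds

Divide time into $K=\lfloor T/b\rfloor$ blocks of length $b$, so that $Kb\ge T/2$. Any remaining rounds have zero loss. The losses below are constant within each block and independent across blocks. They are drawn independently of the activations and of the algorithm's randomness. A lower bound on the average over these losses implies the same bound for some fixed sequence.

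Fix a round $t$. Say that $u$ *reaches* $v$ if $u=v$, or if some walk from $u$ to $v$ has its successive edges available in strictly increasing rounds of the current block, all before $t$. An edge is available when both its ends are active. By induction over rounds, $x_t(v)$ depends on the current block's losses only through the agents that reach $v$. This set of agents is independent of $S_t$.

**Lemma A.5.** *Suppose that the maximum degree is at most $\Delta$ and $b-1\le r/(9\Delta p^2)$. Then the expected number of agents that are at distance at least $r$ from $v$ and reach $v$ is at most $1/2$.*

*Proof.* At most $\Delta^j$ walks of length $j$ end at $v$. Each has at most $\binom{b-1}j$ choices of rounds, and each choice succeeds with probability $p^{2j}$. The expectation is at most

$$\sum_{j\ge r}\Big(\frac{\mathrm e\,\Delta(b-1)p^2}{j}\Big)^j\le\sum_{j\ge1}3^{-j}=\frac12.\qquad∎$$

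Let $\varphi(x)=\cos(\pi x/2)$ on $[-1,1]$ and $\varphi(x)=0$ elsewhere. Then $\varphi^2$ is a symmetric probability density.

**Lemma A.6.** *Let $s$ be a uniform sign, and let $\xi_1,\dots,\xi_n$ have density $\varphi^2$, all independent. For fixed numbers $\delta_i$ and $Y=(\xi_i+\delta_is)_{i\le n}$,*

$$\mathbb E\big[\mathbb E[s\mid Y]^2\big]\le\pi^2\sum_i\delta_i^2.$$

*Proof.* Let $P_\pm$ be the densities of $Y$ given $s=\pm1$. The left side equals

$$\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.$$

The squared Hellinger distance on the right is subadditive over products. Coordinate $i$ contributes

$$\int\big(\varphi(x-\delta_i)-\varphi(x+\delta_i)\big)^2dx\le4\delta_i^2\int(\varphi')^2=\pi^2\delta_i^2.\qquad∎$$

**Proof of Theorem V.2.** Write $x^{(k)}$ for coordinate $k$ of $x$. Since $N\ge2$ and $Np\ge1$, we have $\mathbb P(S_t\ne\emptyset)\ge1-1/\mathrm e$ and $\mathbb P(|S_t|\ge2)\ge c$. We begin with (ii).

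(ii) Draw independent uniform signs $s_1,\dots,s_K$. In block $k$, agents in $U_1$ have loss $|x^{(k)}-s_k/\sqrt K|$, and all other agents have loss zero. The losses are nonnegative, and the unit vector with coordinates $s_k/\sqrt K$ has zero loss.

Fix $v\in U_2$ and a round $t$ in block $k$. By Lemma A.5, with probability at least $1/2$ no agent of $U_1$ reaches $v$. This event is independent of $S_t$. Given any activation sequence in this event, $x_t(v)$ is independent of $s_k$, so the conditional expectation of $|x_t(v)^{(k)}-s_k/\sqrt K|$ is at least $1/\sqrt K$. By symmetry,

$$\mathbb E[w_t(U_1)w_t(U_2)]=\frac{|U_1||U_2|}{N(N-1)}\,\mathbb E\Big[1-\frac1{|S_t|};\,S_t\ne\emptyset\Big]\ge c.$$

Therefore $\mathbb ER_T\ge cKb/\sqrt K\ge c\sqrt{bT}$.

(i) Use the same losses with any two disjoint sets of size $\lfloor N/2\rfloor$ and with $b=\min\{T,\lceil1/(2p)\rceil\}$. With probability at least $1-(b-1)p\ge1/2$, agent $v$ is inactive in all earlier rounds of the block. In that case no other agent reaches it, so the preceding argument gives the first claim.

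For the second claim, give every agent the loss $s_tx^{(1)}$, with a fresh uniform sign in each round. Every prediction has expected loss zero. By Khintchine's inequality, $\mathbb ER_T=\mathbb E|\sum_{t:S_t\ne\emptyset}s_t|\ge c\sqrt T$.

(iii) It suffices to prove $\mathbb ER_T\ge cb(\beta K)^{1/3}$ for $1\le\beta\le\sqrt K$. For larger $\beta$, the instance with smoothness $\sqrt K$ is admissible and gives $cb\sqrt K$. Set

$$\alpha=\tfrac1{40}\beta^{1/3}K^{-1/6}.$$

Then $\alpha\le1/40$ and $Np\ge\alpha^{-4}$.

*The losses.* Let $H$ be the Huber function with $H(0)=0$ whose derivative is $\beta x$ clipped to $[-\frac12,\frac12]$. It satisfies

$$H(x)\le\frac{\beta x^2}2,\qquad Bx+H(x)\ge-\frac{B^2}{2\beta}\quad\text{for }|B|\le\tfrac12.\tag{A.8}$$

In block $k$, draw a uniform sign $s=s_k$ and variables $Z$ and $(\xi_u)$ with density $\varphi^2$, all independent. Define

$$\ell_{t,u}(x)=B_ux^{(k)}+H(x^{(k)}),\qquad6B_u=\begin{cases}\alpha s+Z+\xi_u,&u\in U_1,\\\alpha s-Z+\xi_u,&u\in U_2,\\0,&\text{otherwise.}\end{cases}$$

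Since $|B_u|\le1/2$, these losses are convex, 1-Lipschitz and $\beta$-smooth. When $S_t\ne\emptyset$, we have $F_t(x)=\bar B_tx^{(k)}+H(x^{(k)})$, where

$$6\bar B_t=\alpha s\,w_t(U_1\cup U_2)+\zeta_t,\qquad\zeta_t=Z\big(w_t(U_1)-w_t(U_2)\big)+\sum_{u\in U_1\cup U_2}w_t(u)\xi_u.$$

Given $|S_t|=n\ge1$, the active set is a uniform sample without replacement. Because $|U_1|=|U_2|$, the two uncorrelated terms of $\zeta_t$ each have conditional second moment at most $1/n$. Hence

$$\mathbb E\zeta_t^2\le4\,\mathbb E\frac1{|S_t|+1}\le\frac4{Np}\le4\alpha^4.\tag{A.9}$$

*The agents' loss.* Fix an agent $v$ and a round $t$ in block $k$. By symmetry, assume that $v$ is at distance at least $r$ from $U_2$. Let $Q$ be the set of agents of $U_2$ that reach $v$. Let $\mathcal G$ be generated by the activation sequence, the algorithm's randomness, the losses of all other blocks, and

$$Z+\alpha s,\qquad(\xi_u)_{u\in U_1},\qquad(\xi_u+2\alpha s)_{u\in Q}.$$

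These variables determine the losses of all agents that reach $v$, because $6B_u=(\xi_u+2\alpha s)-(Z+\alpha s)$ for $u\in U_2$. Thus $x_t(v)$ is $\mathcal G$-measurable. On $\{v\in S_t\}$, (A.8) gives

$$\mathbb E[F_t(x_t(v))\mid\mathcal G]\ge-\frac{\mathbb E[\bar B_t\mid\mathcal G]^2}{2\beta}\ge-\frac{\alpha^2\,\mathbb E[s\mid\mathcal G]^2+\mathbb E[\zeta_t^2\mid\mathcal G]}{36\beta}.$$

Given the activation sequence, Lemma A.6 bounds the mean of $\mathbb E[s\mid\mathcal G]^2$ by $\pi^2\alpha^2(1+4|Q|)$. The set $Q$ is independent of $S_t$, and $\mathbb E|Q|\le1/2$ by Lemma A.5. Multiply by $w_t(v)$, take expectations, sum over $v$, and use (A.9):

$$\mathbb E\sum_vw_t(v)F_t(x_t(v))\ge-\frac{(3\pi^2+4)\alpha^4}{36\beta}\ge-\frac{\alpha^4}\beta.\tag{A.10}$$

*The comparator's loss.* Let $x^\star\in\mathcal X$ have coordinates $-\varepsilon s_k/\sqrt K$, with $\varepsilon=1/800$. We have $\mathbb E[s\zeta_t]=0$ and $\mathbb Ew_t(U_1\cup U_2)\ge(1-1/\mathrm e)/2\ge0.3$. By (A.8),

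$$\mathbb EF_t(x^\star)\le-\frac{\varepsilon\alpha}{20\sqrt K}+\frac{\beta\varepsilon^2}{2K}.\tag{A.11}$$

Put $\Lambda=\beta^{1/3}K^{-2/3}$. Then $\alpha/\sqrt K=\Lambda/40$ and $\alpha^4/\beta=\Lambda/40^4=\varepsilon^2\Lambda/4$. Also $\beta/K\le\Lambda$, because $\beta\le\sqrt K$. Subtracting (A.11) from (A.10), each of the $Kb$ rounds contributes at least

$$\Big(\varepsilon^2-\frac{\varepsilon^2}2-\frac{\varepsilon^2}4\Big)\Lambda=\frac{\varepsilon^2}4\Lambda$$

to the expected regret against $x^\star$. Therefore $\mathbb ER_T\ge cKb\Lambda=cb(\beta K)^{1/3}$. Since $K\ge T/(2b)$, this proves (iii). ∎
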